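# Polynomial-Time Posterior Sampling for Linear Bayesian Networks without a Minimum Signal Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a polynomial-time algorithm for sampling the full posterior over directed acyclic graphs (DAGs) in a high-dimensional linear Gaussian Bayesian network with known common error variance. No minimum signal, minimum gap or faithfulness condition is imposed. The prior is a standard sparsity prior on all DAGs with $p$ nodes and indegree at most $d$. The true graph may be any such DAG in which every node has polylogarithmically many ancestors and descendants. Its weights are independent and continuously distributed, and its covariance matrix has polylogarithmic condition number. With polylogarithmic sample size $n$, the algorithm reaches total variation error $p^{-c}$, for any fixed $c$, in $O(np^2+p^{d+1}\log p)$ operations. This is within a logarithmic factor of the cost of tabulating the local scores. The guarantee covers posteriors under which every single graph has probability below $\exp(-p^{1-o(1)})$.

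## 1. Introduction

A Bayesian network (BN) encodes the dependence among variables by a DAG. When variables far outnumber observations, the data leave many edges and directions undecided. The attraction of the Bayesian approach is that the posterior over graphs records this uncertainty. The difficulty is to compute it.

Existing Bayesian methods are of three kinds.

1. Exact methods take time exponential in $p$ (Koivisto and Sood, 2004; Talvitie et al., 2019; Harviainen and Koivisto, 2024).
2. Markov chain methods are widely used (Madigan and York, 1995; Friedman and Koller, 2003; Goudie and Mukherjee, 2016; Nikzad and Koivisto, 2026). Rapid mixing has been proved under signal conditions that concentrate the posterior on one model (Zhou and Chang, 2023).
3. Mode-based methods return one graph. Hwang et al. (2023) recover a linear BN in $O(p^4)$ time from spike-and-slab estimates of inverse covariance matrices, under minimum signal and minimum gap assumptions. They note that it would be preferable to use the posterior of the directed graph.

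The polynomial-time guarantees thus concern situations in which almost no structural uncertainty remains. If edge weights have a density that is positive at zero and $p\gg n$, the situation is different: many edges are too weak to detect, and more are too weak to orient.

The objective of this paper is to sample the posterior in that regime. Theorem 1 shows that a blocked Gibbs sampler, with blocks chosen from the data, does so in $O(\log p)$ sweeps. To our knowledge, this is the first polynomial-time guarantee for a non-concentrated posterior over high-dimensional DAGs with unknown ordering, apart from tree-like model classes.

The proof shows first that the posterior retains all strong edges. The remaining ambiguity consists of small clusters, in which several explanations compete, and a diffuse background of individually improbable edges. The clusters can be enumerated. The background links them through the acyclicity constraint, but too rarely to slow the sampler.

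Section 2 sets out the model and earlier work. Section 3 describes the algorithm. Section 4 states and illustrates the guarantees, Section 5 compares them with existing ones, and Section 6 concludes. The proofs are in the appendices.

## 2. Background

### 2.1 Bayesian Network

Let $V=\{1,\dots,p\}$. A directed graph $G$ is identified with its parent sets $(P_j)_{j\in V}$. Every node counts as its own ancestor and descendant. The true DAG is $G^*$, and $\mathrm{Pa}(j)$, $\mathrm{An}(j)$ and $\mathrm{De}(j)$ always refer to $G^*$. A set is *ancestral* if it contains $\mathrm{An}(j)$ whenever it contains $j$.

Nodes $j$ and $k$ are *related* if $\mathrm{An}(j)\cap\mathrm{An}(k)\ne\emptyset$. Unless another graph is named, the words *distance* and *connected* refer to the undirected graph that joins related nodes.

### 2.2 Linear Bayesian Networks

The model is
$$
X=BX+\epsilon,\qquad \epsilon\sim N(0,I_p),
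$$
where row $\beta_j$ of $B$ is supported on $\mathrm{Pa}(j)$. The common error variance is known and normalized to one. The covariance matrix $\Sigma=(I-B)^{-1}(I-B)^{-\top}$ satisfies
$$
\det\Sigma_{AA}=1\quad\text{for every ancestral set }A. \tag{1}
$$
The $n\times p$ data matrix $\mathbf X$ has independent rows from this model. Its columns are $\mathbf x_j$, the corresponding error columns are $\mathbf e_j$, and $\widehat\Sigma=\mathbf X^\top\mathbf X/n$.

The prior on DAGs of indegree at most $d$ is proportional to $\prod_j q_j(P_j)$. Common choices are $q_j(P)=\rho^{|P|}$ and $q_j(P)=\binom{p-1}{|P|}^{-1}$. Given the graph, edge weights are independent with the $N(0,\nu^2)$ density $\varphi_\nu$. Define
$$
\widehat R_j(b)=\frac1n\left(\|\mathbf x_j-\mathbf Xb\|^2+\frac{\|b\|^2}{\nu^2}\right),\qquad
\widehat v_j(P)=\min_{\mathrm{supp}(b)\subseteq P}\widehat R_j(b).
$$
After integrating out the weights, the density of $\mathbf x_j$ given $\mathbf X_P$ is
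$$
f_j(P)=(2\pi)^{-n/2}\det\big(I+n\nu^2\widehat\Sigma_{PP}\big)^{-1/2}e^{-n\widehat v_j(P)/2}.
$$
With *local scores* $w_j(P)=q_j(P)f_j(P)$, the posterior is
$$
\Pi(G\mid\mathbf X)\propto w(G):=\prod_j w_j(P_j),\qquad G\text{ acyclic}. \tag{2}
$$
Given $G$, the rows of $B$ have independent Gaussian posteriors.

### 2.3 Frequentist Approaches to Linear BNs

Equal error variances identify the graph (Peters and Bühlmann, 2014). Loh and Bühlmann (2014) show that the true DAG minimizes the sum of residual variances. Chen et al. (2019) recover the ordering greedily from conditional variances. Gao et al. (2022) and Daskalakis et al. (2025) give upper and lower bounds on the sample size for exact recovery, which necessarily involve the smallest edge weight.

### 2.4 Bayesian Approaches to DAG Models

Maximizing a product of local scores over DAGs is NP-hard even for $d=2$ (Chickering, 1996). Sampling is therefore hard for arbitrary scores, although posteriors over trees are tractable (Meilă and Jaakkola, 2006). Chang et al. (2024) prove selection consistency of an order-based posterior under equal variances and signal conditions.

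For a single regression, Kumar et al. (2025) sample the spike-and-slab posterior at every signal strength, first identifying the large coefficients. We borrow this idea. The new difficulty is that acyclicity couples $p$ regressions, and two nodes often compete to explain the same correlation.

## 3. Algorithm

Fix an accuracy exponent $c\ge1$, and put
$$
\theta=\min(n,p)^{-1/10},\qquad
m=\left\lceil\frac{2(c+2)\log p}{\log(1/\theta)}\right\rceil,\qquad
s=(4d+8)m .
$$

**Pilot graph.** Place the nodes one at a time, as in Chen et al. (2019). At each step, minimize $\widehat v_j(P)$ over unplaced nodes $j$ and sets $P$ of at most $d$ placed nodes. Place the minimizing node and record its coefficient vector $\widehat b_j$. Its *default* parent set is
$$
P_j^0=\{k:|\widehat b_{jk}|\ge2\theta\}.
$$
The default sets form a DAG $G^0$.

**Heavy and light sets.** A set $P$ is *admissible* for $j$ if $P\supseteq P_j^0$, $|P|\le d$, and $P$ contains no descendant of $j$ in $G^0$. Every DAG of indegree at most $d$ that contains $G^0$ has admissible parent sets.

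For admissible $P$, let $\overline P$ be a highest-scoring set with $P_j^0\subseteq\overline P\subseteq P$, and put
$$
\alpha_j(P)=w_j(P)/w_j(\overline P).
$$
Call $P$ *heavy* if $\alpha_j(P)\ge\theta$, and *light* otherwise. Both $P_j^0$ and $\overline P$ are heavy. Comparison with subsets is a familiar pruning device (Teyssier and Koller, 2005; Liao et al., 2019). Here the light sets are kept, because a posterior draw may use many of them.

**Blocks.** Let $H$ have an edge $k\to j$ whenever $k$ belongs to a heavy set of $j$. The strongly connected components of $H$ are the *blocks*.

Let $\mathcal S$ consist of the DAGs of indegree at most $d$ that contain $G^0$ and have at most $s$ non-default parent sets in each block. Write $\Pi_{\mathcal S}$ for the posterior (2) conditioned on $\mathcal S$.

> **Algorithm 1: Posterior sampler for linear BNs**
>
> 1. Compute the local scores, $G^0$, the heavy sets and the blocks. Start at $G=G^0$.
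> 2. Perform $2m+1$ sweeps, each consisting of the following steps.
>    - For $j=1,\dots,p$, redraw $P_j$ from $\Pi_{\mathcal S}$ given all other parent sets.
>    - Visit the blocks in a fixed order. If all parent sets in the block are heavy, redraw them jointly from $\Pi_{\mathcal S}$, given the other parent sets and given that they remain heavy.
> 3. Draw $B$ from its Gaussian posterior given $G$, and return $(G,B)$.

Every update preserves $\Pi_{\mathcal S}$. Joint updates of several parent sets go back to Goudie and Mukherjee (2016).

We count arithmetic operations, elementary functions and random draws at unit cost, and treat $d$ and $c$ as constants. Step 1 costs $O(np^2+p^{d+1})$, since the pilot need only examine a pair $(j,P)$ when a member of $P$ is placed. The node updates cost $O(p^{d+1})$ per sweep. Block updates are done by enumeration, with an $O(p)$ acyclicity check for each configuration.

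## 4. Theoretical Results

The assumptions use a single number $M\ge\max(2,\log p)$, which the algorithm does not need to know.

**Assumption 1 (Ancestry).** The graph $G^*$ has indegree at most $d$. Each node is related to at most $M$ nodes, itself included.

**Assumption 2 (Generic Weights).** The weights on the edges of $G^*$ are independent, and each has a density bounded by $M\varphi_\nu$.

**Assumption 3 (Dependency).** With probability at least $1-\varepsilon$ over the weights, all eigenvalues of $\Sigma$ lie in $[1/M,M]$.

Assumption 1 constrains the true graph only, and not the support of the prior. The skeleton may be connected, have large treewidth and contain many short cycles. Assumption 2 allows weights arbitrarily close to zero. Neither the graph nor the weights need to follow the prior.

**Theorem 1 (Posterior sampling).** *For every $d\ge2$ and $c\ge1$ there is a constant $C=C(d,c)$ with the following property. Suppose that Assumptions 1–3 hold, that $\min(n,p)\ge M^C$, and that for some $\rho$ the hyper-parameters satisfy*
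$$
M^{-1}\le\nu\le M,\qquad e^{-M}\le\rho\le M/p,\qquad M^{-1}\le q_j(P)/\rho^{|P|}\le M\quad(|P|\le d).
$$
*Then, with probability at least $1-\varepsilon-p^{-c}$ over the weights and the data:*

- *Algorithm 1 uses $O(np^2+p^{d+1}\log p)$ operations;*
- *the law of its output is within total variation distance $p^{-c}$ of the joint posterior of $(G,B)$.*

The target in Theorem 1 is the original posterior over all DAGs of indegree at most $d$. The restriction to $\mathcal S$ and the reuse of the data by the pilot are accounted for in the error bound. Posterior probabilities of edges, ancestral relations and ranges of causal effects can therefore be estimated to any inverse-polynomial additive accuracy in polynomial time.

The mixing argument needs no statistical assumption. Let $h$ be the largest number of ancestors of a node in $H$, and let
$$
\delta=\max_j\sum_{P\text{ light}}\alpha_j(P).
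$$
Both quantities are computable from the data.

**Theorem 2 (Mixing).***For any positive local scores, the graph obtained after $2m+1$ sweeps has law within total variation distance $p\{5(d+1)h\delta\}^m$ of $\Pi_{\mathcal S}$.*

The next result shows that Theorem 1 is not a consequence of posterior concentration.

**Proposition 3 (Non-concentration).**
*In the setting of Theorem 1, suppose that $\rho\ge1/p$ and that at least half of the nodes have fewer than $d$ true parents. With probability at least $1-\varepsilon-p^{-c}-\theta^{1/2}$,*
$$
\max_G\Pi(G\mid\mathbf X)\le\exp(-p\,n^{-3/5}).
$$

### 4.1 Illustration of the Assumptions and Hyper-Parameters

Take $\nu=1$, weights uniform on $[-1,1]$, and either prior from Section 2.2, with $\rho=1/p$.

**Layered graphs.** Suppose that all indegrees and outdegrees are at most $d$ and that no directed path has more than $L$ edges. At most $d^{L+1}$ directed paths enter or leave any node. The assumptions therefore hold with $\varepsilon=0$ and $M=O(\log p+d^{2L+2})$. For every such graph with $L=O(\log\log p)$, polylogarithmically many samples suffice.

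**Erdős–Rényi graphs.** Order the nodes at random and include each forward edge with probability $\gamma/p$, where $\gamma$ is any constant. Then delete edges so that indegrees are at most $d$. Deletion preserves the bounds below, so consider the graph before deletion.

Scan the nodes backward from $j$. The number $a$ of ancestors found so far increases with probability at most $a\gamma/p$ at each step. The mean of $a(a+1)\cdots(a+k-1)$ grows by a factor of at most $1+k\gamma/p$ per step, so it never exceeds $k!\,e^{k\gamma}$. Taking $k$ of order $\log p$ shows that, with high probability, all nodes have $O(\log p)$ ancestors. The same holds for descendants.

While $a=O(\log p)$, the probability that the scan finds two edges beyond those of a spanning tree is $O(p^{-2}\log^4p)$. With high probability, any two nodes are thus joined by at most two directed paths. Hence $I-B$ and its inverse have norm $O(\log p)$, and $M=O(\log^2p)$ suffices at every constant edge density.

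**Weak edges.** Reversing an isolated edge of weight $\beta$ changes the distribution by Kullback–Leibler divergence $\beta^4/2$. Its direction is therefore undetermined when $|\beta|$ is below order $n^{-1/4}$. In an Erdős–Rényi graph, the expected number of isolated edges this weak is of order $pn^{-1/4}$.

## 5. Comparison to Existing Approaches

| Method | Output | Time | Minimum signal condition |
|---|---|---|---|
| Harviainen and Koivisto (2024) | exact posterior draw | exponential in $p$ | no |
| Zhou and Chang (2023) | draw from a concentrated posterior | polynomial | yes |
| Hwang et al. (2023) | one graph | $O(p^4)$ | yes |
| Kumar et al. (2025) | posterior draw for one regression | polynomial | no |
| Algorithm 1 | posterior draw over DAGs | $O(np^2+p^{d+1}\log p)$ | no |

The assumptions are not nested. The exact methods apply to arbitrary scores. Zhou and Chang (2023) allow unequal variances, and Hwang et al. (2023) also allow non-Gaussian errors and long chains. Theorem 1 adds a polynomial-time guarantee for the whole posterior when the data leave the graph undetermined.

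## 6. Summary

For a broad class of sparse linear BNs, the full posterior over graphs can be sampled from polylogarithmically many observations, at nearly the cost of computing the local scores.

The result has limits. The error variance is known, and Assumption 1 excludes long chains and large hubs. The exponent $C$ has not been optimized, and no numerical performance is claimed. Unknown unequal variances remain open, as do priors that weight a DAG by its number of topological orderings.

## Appendix A. Proofs of the Main Results

### A.1 Proof of Theorem 1

Write $a\lesssim b$ if $a\le M^{C'}b$ for some $C'$ depending only on $d$ and $c$. The value of $C'$ may change from line to line. The constant $C$ is chosen last, so every such factor $M^{C'}$ may be assumed smaller than any fixed positive power of $1/\theta$. Note that
$$
n^{-1/2}\le\theta^5,\qquad m\lesssim1,\qquad m\ge20(c+2),\qquad \theta^{m/2}\le p^{-c-2}.
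$$

At fixed weights, let $R_j(b)=\mathbb E(X_j-b^\top X)^2$ and $v_j(P)=\mathrm{Var}(X_j\mid X_P)$.

Let $\mathcal E$ be the event that the eigenvalue bounds hold and $\|\widehat\Sigma-\Sigma\|_{\max}\lesssim n^{-1/2}$. By Bernstein's inequality for products of Gaussian variables, the implicit exponent can be chosen so that $\Pr(\mathcal E)\ge1-\varepsilon-p^{-c-1}$. On $\mathcal E$ there is $\xi\lesssim n^{-1/2}$ such that
$$
|\widehat R_j(b)-R_j(b)|\le\xi R_j(b) \tag{3}
$$
for all $j$ and all $b$ supported on at most $d$ nodes other than $j$. All statements below about scores or estimates are made on $\mathcal E$.

**Step 1: The pilot.** For an ordering of $V$, let $u_i$ be the variance of $X_i$ given its predecessors.

**Lemma 4.** *Let $t\le M^{-2}$. Suppose that $u_i\ge1-t$ for all $i\in\mathrm{An}(j)$. If $b$ is supported on the predecessors of $j$ and $R_j(b)\le1+t$, then $\|b-\beta_j\|^2\le21M^4t$.*

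At every step of the pilot, some unplaced node has all its true parents placed. By (3), the pilot ordering therefore satisfies
$$
u_j\le R_j(\widehat b_j)\le\frac{1+\xi}{1-\xi}\le1+3\xi\quad\text{for all }j.
$$
The complement of $D=\mathrm{De}(j)$ is ancestral. Conditioning also on $X_{D^c}$ can only lower variances, so (1) gives
$$
\prod_{i\in D}u_i\ge\det\Sigma/\det\Sigma_{D^cD^c}=1.
$$
Thus $u_j\ge(1+3\xi)^{-M}\ge1-3M\xi$ for all $j$. Lemma 4 now gives $\|\widehat b_j-\beta_j\|\le\theta$, and hence
$$
\{k:|\beta_{jk}|\ge3\theta\}\subseteq P_j^0\subseteq\{k:|\beta_{jk}|\ge\theta\}. \tag{4}
$$

Call a node *weak* if it has a true incoming edge with weight of absolute value below $3\theta$. By Assumption 2, nodes are weak independently, each with probability $\lesssim\theta$. A node that is not weak has $P_j^0=\mathrm{Pa}(j)$.

**Step 2: Heavy and light sets.** A *near set* of $j$ is a set $N\not\ni j$ with $|N|\le d$ such that $N\cup\{j\}$ is connected. A *far group* for $(j,N)$ is a nonempty connected set $Q$ with $|N|+|Q|\le d$, none of whose nodes is related to a node of $N\cup\{j\}$.

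Each node lies in $\lesssim1$ connected sets of size at most $d+1$. Thus $j$ has $\lesssim1$ near sets, and $(j,N)$ has $\lesssim p$ far groups. The connected components of $P\cup\{j\}$ split any admissible $P$ into its *near part* $N$ and its far groups. By (4), $N\supseteq P_j^0$.

Let $b$ be the population coefficient of $X_j$ on $X_N$, and let $\mathbf r=\mathbf x_j-\mathbf Xb$. Write $\mathsf P_Q$ for the projection onto the columns of $\mathbf X_Q$. Define
$$
T=\frac{n\|\mathsf P_Q\mathbf r\|^2}{\|\mathbf r\|^2},\qquad
a(j,N,Q)=\Big(\frac{\theta^4}{p}\Big)^{|Q|}e^{(1-\theta)T/2}.
$$
Given the weights, $\mathbf r$ and $\mathbf X_Q$ are independent, and both are invariant in law under rotations of $\mathbb R^n$. Conditionally on either one, $T/n$ is therefore $\mathrm{Beta}(|Q|/2,(n-|Q|)/2)$.

For an independent $W\sim\chi^2_n$, we have $TW/n\sim\chi^2_{|Q|}$. Jensen's inequality gives $\mathbb Ee^{(1-\theta)T/2}\le\theta^{-|Q|/2}$. Hence, under either conditioning,
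$$
\mathbb E\,a(j,N,Q)\le\theta^3/p. \tag{5}
$$

**Lemma 5.** *(i) If $P$ is admissible with near part $N$, and $Q$ is one of its far groups, then*
$$
w_j(P)\le a(j,N,Q)\,w_j(P\setminus Q).
$$
*(ii) If $N\supsetneq\mathrm{Pa}(j)$, $|N|\le d$ and $N\cap\mathrm{De}(j)=\emptyset$, then*
$$
w_j(N)\le(\theta^4/p)\,e^{\|\mathsf P_N\mathbf e_j\|^2/2}\,w_j(\mathrm{Pa}(j)).
$$

**Lemma 6.** *Outside an event of probability $p^{-c-1}$, every node has $\lesssim1$ heavy sets, and $\delta\lesssim\theta$.*

To locate the heavy sets, define three types of *defect*:

1. $\{j\}$, where $j$ is weak;
2. $\{j\}\cup N$, where $N$ is a near set disjoint from $\mathrm{De}(j)$ and $\|\mathsf P_N\mathbf e_j\|^2\ge2\log p$;
3. $\{j\}\cup N\cup Q$, where $a(j,N,Q)\ge\theta$.

Given the weights, a specified type 2 defect occurs with probability at most $\Pr(\chi^2_d\ge2\log p)\le\theta$. By (5), a specified type 3 defect occurs with probability at most $\theta^2/p$. We claim:

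> $(\ast)$ If $P\ne P_j^0$ is heavy, then $j$ is within distance one of a defect. Every member of $P$ is within distance $d$ of $j$ or lies in a defect containing $j$.

Indeed, by Lemma 5(i), each far group of a heavy set yields a type 3 defect. Suppose that there are no far groups. If $j$ has a weak descendant, that descendant is a type 1 defect related to $j$. Otherwise $P_j^0=\mathrm{Pa}(j)$, and $j$ has the same descendants in $G^0$ as in $G^*$. Lemma 5(ii) then yields a type 2 defect. This proves $(\ast)$.

Write $Z^r$ for the set of nodes within distance $r$ of $Z$.

**Lemma 7.** *Outside an event of probability $p^{-c-1}$, the following hold.*

*(i) For every node $j_0$ there is a set $Z$ with $|Z|\le(d+1)m$ such that all ancestors of $j_0$ in $H\cup G^*$ lie in $Z^{2d+3}$. Fewer than $m$ of these ancestors are weak.*

*(ii) Every connected set of weak nodes has fewer than $m$ members.*

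In particular, $h\lesssim1$.

**Step 3: The posterior lies in $\mathcal S$.** We now also assume the conclusions of Lemmas 6 and 7.

**Lemma 8.** *We have $\Pi(G\not\supseteq G^0\mid\mathbf X)\le e^{-\sqrt n/2}$, and every posterior mode contains $G^0$.*

**Lemma 9.** *Outside a further event of probability $2p^{-m}$,*
$$
\Pi(G\supseteq G^0,\ G\notin\mathcal S\mid\mathbf X)\le p(\theta^{m/2}+2p^{-m}).
$$

**Step 4: Conclusion.** The excluded events, including $\mathcal E^c$, have total probability at most $\varepsilon+p^{-c}$. On the remaining event, $5(d+1)h\delta\le\theta^{1/2}$. By Theorem 2 and Lemmas 8 and 9, the total variation error for the graph is at most
$$
p\theta^{m/2}+e^{-\sqrt n/2}+p(\theta^{m/2}+2p^{-m})\le p^{-c}.
$$
Drawing $B$ from its exact conditional law adds no error.

A block has $\lesssim1$ nodes, each with $\lesssim1$ heavy sets. At most $s=O(\log p/\log(1/\theta))$ of its nodes are non-default. A block update therefore enumerates at most $M^{C's}\le p^{1/2}$ configurations. All block updates in one sweep cost $O(p^{5/2})$, and there are $O(\log p)$ sweeps. The remaining costs were counted in Section 3. ∎

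### A.2 Proof of Theorem 2

The argument adapts disagreement percolation (van den Berg and Maes, 1994) and the space-time clusters of Fernández et al. (2001). The use of blocks for rare difficult regions follows Mossel and Sly (2009).

Run two chains, one started at $G^0$ and one from $\Pi_{\mathcal S}$. At each update, give every candidate value an independent exponential clock whose rate is its score. For a block, the score is the product of the local scores. The chains share these clocks. Each chain selects the earliest candidate that keeps it in $\mathcal S$. This implements the prescribed conditional laws.

Call $(j,t,P)$ a *mark* if $P$ is light and its clock precedes that of $\overline P$ in the update of node $j$ in sweep $t$. This has probability at most $\alpha_j(P)$. Marks with different $(j,t)$ are independent. Whenever $P$ is feasible, so is $\overline P$. A light set can therefore be selected only if it is marked.

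Let $H_t$ be $H$ together with the edges $k\to j$, $k\in P$, for all marks $(j,t',P)$ with $t'\in\{t-1,t\}$. For $t\ge2$, both chains remain subgraphs of $H_t$ throughout sweep $t$. Let $K$ be a strongly connected component of $H_t$. It is a union of blocks, and it has two properties.

**(a) If the chains agree on $K$ before sweep $t$, they agree on $K$ after it.** Only heavy and marked candidates can win. Any cycle that such a candidate would create lies within $K$. The restriction on non-default sets is also determined within $K$. Both chains thus make the same choices on $K$.

**(b) If no node of $K$ has a mark in sweep $t-1$ or $t$, the chains agree on $K$ after sweep $t$.** In this case $K$ is a single block. After the node updates, its parent sets are heavy in both chains. Its block update then has the same feasible configurations in both.

Suppose that the chains disagree after sweep $2m+1$. By (a) and (b), there are components $K_t$ of $H_t$, for $t=2m+1,\dots,2$, such that consecutive components intersect and each $K_t$ carries a mark from sweep $t-1$ or $t$.

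Choose one such mark in each component. Walk backward along edges from the chosen mark in $K_t$ to a node of $K_t\cap K_{t-1}$, and then to the chosen mark in $K_{t-1}$. Record the chosen marks and the marks responsible for traversed edges outside $H$. This gives a sequence of marks $(j_i,t_i,P_i)$ such that:

- $|t_{i+1}-t_i|\le2$;
- $j_{i+1}$ is an ancestor in $H$ of a node of $\{j_i\}\cup P_i$.

If $(j_a,t_a)=(j_b,t_b)$ with $a<b$, delete entries $a,\dots,b-1$. Both properties survive, so we may assume that all pairs $(j_i,t_i)$ are distinct. The sequence starts at time at least $2m$ and ends at time at most $2$. It therefore has at least $m$ entries.

By independence, the expected number of such initial segments of length $m$ is at most
$$
2p\delta\,\{5(d+1)h\delta\}^{m-1}\le p\{5(d+1)h\delta\}^m .
$$
The second chain is stationary, so the coupling inequality completes the proof. ∎

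### A.3 Proof of Proposition 3

The expected number of nodes within distance one of a defect is $\lesssim p\theta$. With probability at least $1-\theta^{1/2}$, there are at most $p/8$ of them.

A mode $\widehat G$ contains $G^0$ by Lemma 8. Its parent sets are heavy, since replacing a light $P$ by $\overline P$ increases the score. By $(\ast)$ and (4), at least $3p/8$ nodes have fewer than $d$ parents in $\widehat G$. Fix a topological ordering of $\widehat G$. At least $p/5$ of these nodes have at least $p/10$ predecessors that are not parents.

Adding such a predecessor $k$ does not increase $\widehat v_j$. It multiplies the determinant in $f_j$ by at most $1+n\nu^2\widehat\Sigma_{kk}\lesssim n$. The score is thus multiplied by a factor $\gtrsim1/(p\sqrt n)$. These additions can be made simultaneously at different nodes, so
$$
\Pi(\widehat G\mid\mathbf X)^{-1}\ge\big(1+M^{-C'}n^{-1/2}\big)^{p/5}\ge\exp(p\,n^{-3/5}).\qquad∎
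$$

## Appendix B. Proofs of Lemmas

### B.1 Proof of Lemma 4

For $i\in\mathrm{An}(j)$, let $u_i'$ be the variance of $X_i$ given its predecessors in $\mathrm{An}(j)$. Then $u_i'\ge u_i\ge1-t$, and $\prod u_i'=1$ by (1). Hence
$$
u_j'\le(1-t)^{-M}\le1+2Mt.
$$
Write $\beta_j=\beta^-+\beta^+$, where $\beta^-$ and $\beta^+$ are supported on the nodes before and after $j$, respectively. The error $\epsilon_j$ is independent of the other ancestors of $j$. Conditional covariance matrices have eigenvalues at least $1/M$. Therefore $u_j'\ge1+\|\beta^+\|^2/M$, which gives
$$
\|\beta^+\|^2\le2M^2t,\qquad R_j(\beta^-)\le1+2M^3t .
$$
Let $b^*$ minimize $R_j$ over vectors supported on the predecessors of $j$. Every such vector $b'$ satisfies
$$
R_j(b')\ge1-t+\|b'-b^*\|^2/M.
$$
Consequently $\|b-b^*\|^2\le2Mt$ and $\|\beta^--b^*\|^2\le3M^4t$. The triangle inequality finishes the proof. ∎

### B.2 Proof of Lemma 5

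Let $b$ be the population coefficient of $X_j$ on a set $P$ of at most $d$ nodes. Put $\mathbf r=\mathbf x_j-\mathbf Xb$ and $y=n^{-1/2}\mathbf X^\top\mathbf r$. We have $\|b\|\le M$. The population normal equations and the event $\mathcal E$ give $\|y_P\|\lesssim1$.

Put $z=y_P-b_P/(\nu^2\sqrt n)$. Completing the square gives
$$
n\widehat v_j(P)=n\widehat R_j(b)-z^\top\Big(\widehat\Sigma_{PP}+\frac{I}{n\nu^2}\Big)^{-1}z
\approx n\widehat R_j(b)-y_P^\top\Sigma_{PP}^{-1}y_P, \tag{6}
$$
where $\approx$ means equality up to an error $\lesssim n^{-1/2}$. Similarly, $y_Q^\top\Sigma_{QQ}^{-1}y_Q\approx\|\mathsf P_Q\mathbf r\|^2$ for $Q\subseteq P$.

Taking a Schur complement shows that the determinant in $f_j(P)$ is at least $(n\nu^2/2M)^{|Q|}$ times that in $f_j(P\setminus Q)$. Hence, for nonempty $Q\subseteq P$,
$$
\frac{w_j(P)}{w_j(P\setminus Q)}\lesssim(p\sqrt n)^{-|Q|}
\exp\Big\{\frac n2\big(\widehat v_j(P\setminus Q)-\widehat v_j(P)\big)\Big\}. \tag{7}
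$$

(i) The far groups are independent of each other and of $(X_j,X_N)$. Thus $P$, $P\setminus Q$ and $N$ have the same population coefficient, and $\Sigma_{Q,P\setminus Q}=0$. By (6),
$$
n\big(\widehat v_j(P\setminus Q)-\widehat v_j(P)\big)\approx\|\mathsf P_Q\mathbf r\|^2=T\|\mathbf r\|^2/n.
$$
By (4) and the eigenvalue bounds, $1/M\le v_j(N)\le1+9dM\theta^2$. It follows that $T\lesssim1$ and $\|\mathbf r\|^2/n\le1+\theta$. The last display is therefore at most $(1-\theta)T+1$. Substitute this in (7) and use $n^{-1/2}\le\theta^5$.

(ii) The population coefficient on both $N$ and $\mathrm{Pa}(j)$ is $\beta_j$, so $\mathbf r=\mathbf e_j$. By (6),
$$
n\big(\widehat v_j(\mathrm{Pa}(j))-\widehat v_j(N)\big)\le\|\mathsf P_N\mathbf e_j\|^2+1.
$$
Apply (7). ∎

### B.3 Proof of Lemma 6

Fix $(j,N)$, and condition on the weights and on $\mathbf r$. Each far group contains nodes related to only $\lesssim1$ other far groups. The groups can thus be divided into $\lesssim1$ classes of pairwise unrelated groups.

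Within a class, the variables $Y_Q=\min\{a(j,N,Q)/\theta,1\}$ are independent. By (5), their means sum to at most one. Hence $\mathbb E\exp(\sum Y_Q)\le e^2$, and the sum exceeds $2+(c+3)\log p$ with probability at most $p^{-c-3}$. A union bound over nodes, near sets and classes gives, outside an event of probability $p^{-c-1}$,
$$
\sum_Q\min\{a(j,N,Q),\theta\}\lesssim\theta\quad\text{for all }(j,N). \tag{8}
$$

Call $Q$ *large* if $a(j,N,Q)\ge\theta$, and *small* otherwise. By (8), there are $\lesssim1$ large groups. Removing the small groups of an admissible $P$ one at a time, Lemma 5(i) gives
$$
\alpha_j(P)\le\prod_{Q\text{ a small group of }P}a(j,N,Q).
$$

Only $\lesssim1$ admissible sets have no small group. They include all heavy sets, and each light set among them contributes less than $\theta$ to $\delta$. For the remaining sets, sum first over the $\lesssim1$ choices of near part and large groups. By (8), their total contribution is
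$$
\lesssim\max_N\Big\{\prod_{Q\text{ small}}\big(1+a(j,N,Q)\big)-1\Big\}\lesssim\theta.\qquad∎
$$

### B.4 Proof of Lemma 7

Start with $Z=\{j_0\}$. A defect is *eligible* if it meets $Z^{2d+4}$ and one of the following holds:

- it has type 1 and has not been chosen before;
- it has type 2 or 3 and is not contained in $Z^{d+1}$.

While an eligible defect exists, choose one and add its nodes to $Z$.

We bound the probability of $m$ steps by summing over possible sequences of indices $j$, $(j,N)$ and $(j,N,Q)$. During these steps, $|Z|\lesssim1$. Each step therefore has $\lesssim1$ possible indices of types 1 and 2, and $\lesssim p$ of type 3.

Fix a sequence and condition on the weights. An index of type 2 or 3 has a connected piece, either $\{j\}\cup N$ or $Q$, with a node outside $Z^{d+1}$. This piece has at most $d+1$ nodes, so none of them is related to $Z$. Its data and errors are independent of the earlier events, which involve only errors of ancestors of $Z$. For type 3, they are also independent of the other piece. The conditional probabilities are thus at most $\theta$ for type 2 and, by (5), at most $\theta^2/p$ for type 3.

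The type 1 events depend only on the weights. They are independent, with probabilities $\lesssim\theta$. The probability of $m$ steps is therefore at most $(M^{C'}\theta)^m\le p^{-c-2}$. Take a union bound over $j_0$.

When the procedure stops, $|Z|\le(d+1)m$. Every defect meeting $Z^{2d+4}$ lies in $Z^{d+1}$, and every weak node in $Z^{2d+4}$ has been chosen. Starting from a weak node, this proves (ii).

For (i), let $A^+$ be the set of true ancestors of $Z^{2d+2}$. Then $j_0\in A^+\subseteq Z^{2d+3}$. The set $A^+$ contains the true parents, and hence the default parents, of its members.

Suppose that $j\in A^+$ has a non-default heavy set $P$. By $(\ast)$, $j$ is within distance one of a defect. That defect meets $Z^{2d+4}$, so $j\in Z^{d+2}$. Applying $(\ast)$ again gives $P\subseteq Z^{2d+2}\subseteq A^+$. Thus $A^+$ is closed under taking parents in $H\cup G^*$, which proves (i). ∎

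### B.5 Proof of Lemma 8

We use a Peierls argument, repairing a wrong graph locally.

Suppose that $G\not\supseteq G^0$. Call $j$ *deficient* if $P_j\not\supseteq\mathrm{Pa}(j)$. Call it *bad* if $P_j$ omits a true parent whose weight has absolute value at least $\theta$. By (4), a bad node exists.

Let $D$ be a connected component of the deficient nodes that contains $\ell\ge1$ bad nodes. The other nodes of $D$ are weak. By Lemma 7(ii), they form connected sets of size below $m$, each adjacent to a bad node. Hence $|D|\le\ell(1+Mm)$. The set $A=\bigcup_{j\in D}\mathrm{An}(j)$ therefore has size $\lesssim\ell$.

Take a topological ordering of $G$, with conditional variances $u_i$. We first show that
$$
\prod_{j\in A}u_j=1. \tag{9}
$$
Consider $i\notin A$. If $i$ has no ancestor in $A$, then $X_i$ is a function of $\epsilon_{A^c}$. Otherwise $i$ is related to a node of $D$. It is then not deficient, so all its true parents precede it.

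By induction along the ordering, the predecessors of any $j\in A$ are functions of $\epsilon_{A^c}$ and the predecessors of $j$ in $A$. Since $\epsilon_{A^c}$ is independent of $X_A$, the number $u_j$ equals the variance of $X_j$ given its predecessors in $A$. Now (9) follows from (1).

Write $v_j=v_j(P_j)\ge u_j$ and $\phi(x)=x-1-\log x\ge0$. By (9),
$$
\Delta:=\sum_{j\in A}(v_j-1)=\sum_{j\in A}(v_j-1-\log u_j)\ge\sum_{j\in A}\max\{\phi(u_j),\phi(v_j)\}.
$$
Put $t=\theta^2/(22M^4)$. Apply Lemma 4 to the population coefficient of a bad node $j$ on $P_j$. It shows that either $v_j>1+t$, or $u_i<1-t$ for some $i\in\mathrm{An}(j)$.

We have $\phi(x)\ge t^2/4$ when $|x-1|\ge t$, and each node has at most $M$ descendants. Therefore
$$
\Delta\ge\frac{\ell t^2}{4M}\gtrsim|A|\theta^4 .
$$

Let $G'$ have the true parent sets on $A$ and agree with $G$ elsewhere. It is acyclic, since no edge enters $A$. By (3) and the bounds on the hyper-parameters, $\log w_j(P)$ differs from $-\frac n2\{\log(2\pi)+v_j(P)\}$ by an amount $\lesssim\sqrt n$. Since $n\theta^4\ge\sqrt n/\theta$, it follows that
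$$
w(G)/w(G')\le e^{-|A|\sqrt n}.
$$
In particular, $G$ is not a mode.

Finally, $G$ is determined by $G'$ and the $|A|$ pairs $(j,P_j)$ with $j\in A$. There are at most $p^{d+1}$ possible pairs, so
$$
\Pi(G\not\supseteq G^0\mid\mathbf X)\le\sum_{k\ge1}\big(p^{d+1}e^{-\sqrt n}\big)^k\le e^{-\sqrt n/2}.\qquad∎
$$

### B.6 Proof of Lemma 9

**A Bayes factor bound.** Let $G^\circ$ be a fixed DAG whose parent sets $P_j^\circ$ differ from the true ones on a set $J$. Condition on the weights into nodes outside $J$. By Assumption 2, the density of the data is at most
$$
M^{d|J|}\prod_{j\in J}f_j(\mathrm{Pa}(j))\prod_{j\notin J}\varphi^{(n)}(\mathbf x_j-\mathbf X\beta_j),
$$
where $\varphi^{(n)}$ is the standard normal density on $\mathbb R^n$. If each $f_j(\mathrm{Pa}(j))$ is replaced by $f_j(P_j^\circ)$, the two products together still form a probability density, because $G^\circ$ is acyclic. Hence
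$$
\mathbb E\prod_{j\in J}\frac{f_j(P_j^\circ)}{f_j(\mathrm{Pa}(j))}\le M^{d|J|}. \tag{10}
$$

Let $\mathcal F$ be the deterministic family of DAGs $G^\circ$ of indegree at most $d$ that satisfy the following conditions.

- For some $Z$ with $|Z|\le(d+1)m$, all changed nodes and their new parents lie in $Z^{2d+3}$.
- At $\ell\ge(4d+6)m$ changed nodes, the new parent set strictly contains the true one.
- There are at most $m$ other changed nodes.

There are at most $p^{(d+1)m}$ choices of $Z$. Given $Z$ and $\ell$, there are at most $M^{C'(\ell+m)}$ such graphs. Each has prior ratio to $G^*$ at most $M^{2(\ell+m)}(M/p)^{\ell-dm}$. By (10),
$$
\mathbb E\sum_{G^\circ\in\mathcal F}\frac{w(G^\circ)}{w(G^*)}
\le\sum_{\ell\ge(4d+6)m}p^{(2d+1)m-\ell/2}\le2p^{-2m}.
$$
Outside an event of probability $2p^{-m}$, the sum over $\mathcal F$ is therefore at most $p^{-m}$.

**One block.** Fix a block, and let $A$ be its set of ancestors in $H\cup G^*$. By Lemma 7(i), $|A|\lesssim1$ and $A$ has fewer than $m$ weak nodes. Consider graphs $G\supseteq G^0$ with more than $s$ non-default sets in this block.

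First suppose that $G$ has at least $m$ light sets in $A$. Replace $m$ specified light sets $P$ by $\overline P$. This preserves acyclicity, is injective once the sets are specified, and divides $w(G)$ by the product of their $\alpha$-values. Such graphs thus have posterior probability at most
$$
(|A|\delta)^m\le\theta^{m/2}.
$$

Otherwise, more than $(4d+6)m$ non-weak nodes of $A$ have heavy non-default sets. Define two graphs.

- On $A$, the graph $G^\circ$ uses $P_j$ if it is heavy and $\overline{P_j}$ if it is light. Outside $A$, it uses the true parent sets.
- The graph $G'$ uses the true parent sets on $A$ and those of $G$ elsewhere.

Both are acyclic, because neither has an edge entering $A$. Every admissible set of a non-weak node contains its true parent set, so Lemma 7(i) shows that $G^\circ\in\mathcal F$. Moreover,
$$
w(G)=w(G')\,\frac{w(G^\circ)}{w(G^*)}\prod_{j\in A:\ P_j\text{ light}}\alpha_j(P_j).
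$$
The graph $G$ is determined by $G'$, $G^\circ$ and its light sets in $A$. Summing over these choices bounds the posterior probability by
$$
(1+\delta)^{|A|}p^{-m}\le2p^{-m}.
$$
A union bound over at most $p$ blocks completes the proof. ∎
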